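# On the limits of convexity and the possible sets of stabilizing periods in periodic impulse control

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear system $\dot x=Ax$ whose state is multiplied by a positive diagonal matrix $D$ every $\tau$ time units is stabilized exactly when the spectral radius $r(De^{\tau A})$ is below one. Patel and De Leenheer proved that this spectral radius is convex in $\tau$ when $A$ is diagonally symmetrizable, and proposed looking for weaker conditions. We show that convexity holds for every $D$ and every choice of the diagonal of $A$ if and only if each irreducible block of $A$ is diagonally symmetrizable. We then determine what remains true for cooperative matrices of unrestricted size. We characterize the uniform limits of the maps $\tau\to\ln r(De^{\tau A})$ and, for $D\le I$, the sets of stabilizing periods. Apart from two trivial cases, these sets are exactly the finite unions of bounded open intervals that contain $\tau/2,\tau/3,\dots$ for every $\tau>0$ in their closure. Any non-empty finite subset of such a set can at the same time be prescribed as the set of optimal periods.

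## Keywords

Impulse control, spectral radius, cooperative systems, diagonal symmetrizability, resonance

## 1 Introduction

This paper determines how far the convexity theory of the map $\tau\to r(De^{\tau A})$ can be extended. Here $A$ describes the uncontrolled dynamics of a structured population, the diagonal matrix $D$ describes one intervention, and $\tau$ is the time between interventions. Patel and De Leenheer [14] proved that the map is convex when $A$ is diagonally symmetrizable. Under a few further assumptions, they deduced that the stabilizing periods form one interval and that there is one optimal period. They noted that triangular matrices also give a convex map, and left open how much their condition can be weakened.

Earlier results suggest that cooperative matrices are the natural class to try. For these, the dominant eigenvalue is convex in the diagonal entries, by work of Cohen [6] and Friedland [11]. Altenberg [2] deduced that the dominant eigenvalue of $V+\tau A$ is convex in $\tau$ for every diagonal $V$. This is the analogue of our problem for a control that acts continuously, and it needs no symmetry. Symmetrizability does appear as a sufficient condition, together with conditions on the spectrum, for convexity or concavity with respect to $D$ [7].

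On the other hand, periodic treatment is known to resonate with a life cycle, so that growth or survival can oscillate as a function of the period [9, 1, 4, 15]. Those studies analyze particular models. Stability at a given period, or over a given range of dwell times, can be tested with the criteria in [5]. We know of no earlier converse to the theorem of [14], and no description of which dependences on the period are possible.

We prove three results.

- For an irreducible cooperative $A$, the map $\tau\to\ln r(De^{\tau A})$ is convex for all $D$ only if $A$ is diagonally symmetrizable. If the dominant eigenvalue is zero, the same holds without the logarithm (Theorem 1). An extension to real matrices identifies the weakest condition on the off-diagonal entries of $A$ that guarantees convexity (Corollary 1).
- For cooperative matrices of unrestricted size, the convexity inequalities for $\ln r(De^{\tau A})$ at the triples $(0,\tau,k\tau)$, with $k$ an integer, always hold. Every continuous function that satisfies them on an interval $[0,b]$ is a uniform limit of such maps (Theorem 2).
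- For the same class, with $D\le I$, we characterize the sets of stabilizing periods exactly. The optimal periods can be any non-empty finite subset of such a set, provided the set is bounded. Our examples satisfy all assumptions of [14, Theorem 2] except the cycle condition, and they are similar to symmetric matrices (Theorem 3).

Section 2 fixes notation. Section 3 contains the first two theorems and the main construction, and Section 4 applies the construction to stabilization. Section 5 gives two explicit life cycles, and Section 6 lists what remains open.

## 2 Setting

### 2.1 Model

As in [14], we consider
$$\dot x=Ax\quad (t\ne n\tau),\qquad x(n\tau^+)=Dx(n\tau^-),$$
where $A$ is a real $N\times N$ matrix. Unless we say otherwise, $D$ is a diagonal matrix with positive diagonal entries. We write $D\le I$ if these entries are at most one. Set
$$f_{A,D}(\tau)=\ln r(De^{\tau A}),\qquad S(A,D)=\{\tau>0 : f_{A,D}(\tau)<0\}.$$
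The elements of $S(A,D)$ are the *stabilizing periods*. The global minimizers of $f_{A,D}$ on $[0,\infty)$ are the *optimal periods*. The function $f_{A,D}$ is continuous, and $f_{A,D}(0)=\ln\max_iD_{ii}$. Replacing $(A,D)$ by $(A+\beta I,e^\alpha D)$ adds $\alpha+\beta\tau$ to it.

### 2.2 Definitions and Preliminaries

Let $s(A)$ be the largest real part of an eigenvalue of $A$. We call $A$ *cooperative* if its off-diagonal entries are non-negative, and *strictly cooperative* if they are positive.

A permutation of the coordinates makes any $A$ block triangular with irreducible diagonal blocks $A_j$, where $1\times1$ matrices count as irreducible. If $D_j$ are the matching blocks of $D$, then
$$f_{A,D}=\max_j f_{A_j,D_j}.\tag{1}$$
If $A$ is irreducible and cooperative, then $De^{\tau A}$ has positive entries for $\tau>0$. Its spectral radius is then a simple eigenvalue, larger than the modulus of every other eigenvalue. Simple eigenvalues depend analytically on the matrix, so $f_{A,D}$ is analytic on $(0,\infty)$.

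**Definition 1.** $A$ is *diagonally symmetrizable* if $T^{-1}AT$ is symmetric for some real invertible diagonal $T$.

Equivalently, $A_{ij}$ and $A_{ji}$ always have the same sign, and $A$ satisfies the *cycle condition*: the product of its entries around any cycle is the same in both directions [14, Proposition 1]. For such $A$, Theorem 1 of [14] says that $\tau\to r(De^{\tau A})$ is convex on $[0,\infty)$ for every $D$.

**Definition 2.** $A$ is *regular* if $s(A)$ is an algebraically simple eigenvalue, all other eigenvalues have smaller real part, and the left and right eigenvectors for $s(A)$ have no zero entries.

Irreducible cooperative matrices are regular, by the Perron–Frobenius Theorem.

**Lemma 1.** *Assume that $A$ is cooperative and $D\le I$. Then for all $\tau>0$ and all integers $k\ge2$,*
$$f_{A,D}(k\tau)\ge kf_{A,D}(\tau).$$
*The inequality is strict if $A$ is irreducible and $D\neq I$.*

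*Proof.* We have $0\le(De^{\tau A})^k\le De^{k\tau A}$ entrywise. Under the extra assumptions, the second inequality is strict in every entry. Now take spectral radii. ∎

Our examples are assembled from the following class.

**Definition 3.** $\mathcal F$ is the set of functions $f_{A,D}$ for which $A$ is irreducible, cooperative and diagonalizable over $\mathbb R$. The size of $A$ is arbitrary.

**Lemma 2.**

1. *$\mathcal F$ contains all affine functions. It is closed under sums and under positive rescaling of $\tau$.*
2. *Let $(A_j,D_j)$ be finitely many pairs as in Definition 3. Let $u_j,v_j$ be positive left and right eigenvectors of $A_j$ with $u_j^Tv_j=1$, and stack them into vectors $u,v$. Put*
$$A^\eta=\bigoplus_jA_j+\eta vu^T,\qquad D=\bigoplus_jD_j.$$
*For $\eta>0$, the matrix $A^\eta$ is strictly cooperative and diagonalizable over $\mathbb R$. Moreover $f_{A^\eta,D}\ge\max_jf_{A_j,D_j}$, and the difference tends to zero with $\eta$, uniformly on bounded intervals.*

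*Proof.* Affine functions come from $N=1$, and rescaling $\tau$ amounts to rescaling $A$. For sums, take $A=A_1\otimes I+I\otimes A_2$ and $D=D_1\otimes D_2$. This $A$ inherits the three properties in Definition 3, and $De^{\tau A}=D_1e^{\tau A_1}\otimes D_2e^{\tau A_2}$.

The coupling in part 2 is of the kind used by Fiedler [10]. On the invariant subspace $\bigoplus_ju_j^\perp$, the matrix $A^\eta$ agrees with $\bigoplus_jA_j$. The $v_j$ form a basis of an invariant complement. In this basis $A^\eta$ acts by the symmetric matrix $\operatorname{diag}(s(A_j))+\eta\mathbf 1\mathbf 1^T$. Hence $A^\eta$ is diagonalizable over $\mathbb R$. The remaining claims follow from (1), from $e^{\tau A^\eta}\ge e^{\tau A^0}\ge 0$, and from continuity of the spectral radius. ∎

## 3 Main Results

We begin with the converse of the convexity theorem.

**Theorem 1.** *Assume that $A$ is regular, for instance irreducible and cooperative. Then the following are equivalent:*

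1. *$A$ is diagonally symmetrizable.*
2. *For every $D$, the map $\tau\to\ln r(De^{\tau A})$ is convex on $[0,\infty)$.*
3. *For every $D$, the map $\tau\to r(De^{\tau(A-s(A)I)})$ is convex on $[0,\infty)$.*
4. *For every $D$, the map in item 3 is non-increasing.*

*Proof.* Under item 1, Theorem 1 of [14] applies to $A+cI$, so $e^{c\tau}r(De^{\tau A})$ is convex for every real $c$. Choosing $c$ so that its values at two given points agree yields log-convexity between those points. Thus item 1 implies item 2, which clearly implies item 3. The map in item 3 has a finite limit at infinity, so item 3 implies item 4.

Now assume item 4, and shift $A$ so that $s(A)=0$.

- *We first make the two dominant eigenvectors equal.* Let $Av=0$, $A^Tu=0$ and $u^Tv=1$, so that $e^{\tau A}\to vu^T$. Letting $D\to e_ie_i^T$ shows that $|(e^{\tau A})_{ii}|$ is non-increasing. Its limit $|u_iv_i|$ is positive, so $(e^{\tau A})_{ii}$ never vanishes. This entry starts at $1$, and therefore $u_iv_i>0$.

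  Put $w_i=\sqrt{u_iv_i}$ and $T_{ii}=v_i/w_i$. Replacing $A$ by $T^{-1}AT$ does not change $r(De^{\tau A})$, and gives
  $$Aw=A^Tw=0,\qquad\|w\|=1.$$
  Let $B$ be the restriction of $-A$ to the invariant subspace $w^\perp$. Its eigenvalues have positive real part. It suffices to show that $B$ is symmetric.

- *Next we test item 4 on weak interventions.* Fix $x\in w^\perp$. Let $V=\operatorname{diag}(x_i/w_i)$ and $D=I+\epsilon V$, with $\epsilon$ small. As $\tau\to\infty$, $r(De^{\tau A})$ tends to $r(Dww^T)=\langle w,Dw\rangle=1$. So by item 4, $r(De^{\tau A})\ge1$ for all $\tau$.

  Fix $\tau>0$ and put $M=e^{-\tau B}$. For small $\epsilon$, the spectral radius is a simple eigenvalue $\rho$ near $1$. It has an eigenvector $y=w+\epsilon y_1+O(\epsilon^2)$ with $\langle w,y\rangle=1$. The terms of order $\epsilon$ in $De^{\tau A}y=\rho y$ give $y_1=(I-M)^{-1}x$. Taking the inner product of the same equation with $w$ gives
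  $$\rho=1+\epsilon\langle x,e^{\tau A}y\rangle=1+\epsilon^2\langle x,M(I-M)^{-1}x\rangle+O(\epsilon^3).$$
  Since $\rho\geq1$, we conclude that
  $$\sum_{k=1}^\infty\langle x,e^{-k\tau B}x\rangle\ge0\qquad\text{for all }\tau>0.\tag{2}$$

- *Finally we integrate over the period.* Let $n\ge2$ be an integer. Multiply (2) by $\tau^{n-1}$ and integrate over $(0,\infty)$. As $\|e^{-tB}\|$ decays exponentially, Fubini's Theorem applies and gives
  $$(n-1)!\Big(\sum_{k=1}^\infty k^{-n}\Big)\langle x,B^{-n}x\rangle\ge0.$$
  This holds for all $x\in w^\perp$ and all $n\ge2$. By Lemma 3 in the Appendix, $B^{-1}$ is symmetric, and hence so is $B$. ∎

**Remark.** A failure of convexity persists under small changes of $A$. So if $A$ is regular and not diagonally symmetrizable, a single $D$ makes $\tau\to r(De^{\tau(A-cI)})$ non-convex for all $c$ near $s(A)$. This includes both stable and unstable matrices.

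The two sufficient conditions in [14], symmetrizability and triangularity, involve only the off-diagonal entries of $A$. The weakest sufficient condition of this kind is simply their combination.

**Corollary 1.** *Let $A$ be any real matrix. The map $\tau\to r(De^{\tau(A+\Delta)})$ is convex on $[0,\infty)$ for every $D$ and every real diagonal $\Delta$ if and only if each irreducible diagonal block of $A$ is diagonally symmetrizable.*

*Proof.* Sufficiency follows from (1) and [14, Theorem 1]. For necessity, let the entries of $D$ outside one block tend to zero. This reduces the claim to irreducible $A$, and we may assume $N\ge2$. By Theorem 1, it is enough to find $\Delta$ such that $A+\Delta$ is regular with $s(A+\Delta)=0$.

Write the off-diagonal part of $A$ as $\begin{pmatrix}0&a^T\\p&E\end{pmatrix}$. For $Y=\operatorname{diag}(y_2,\dots,y_N)$ with small positive diagonal entries, put
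$$v=(I-YE)^{-1}Yp,\qquad u^T=a^TY(I-EY)^{-1},$$
and choose $\Delta$ so that
$$A+\Delta=\begin{pmatrix}-a^Tv&a^T\\p&E-Y^{-1}\end{pmatrix}.$$
Then $(1,v)$ and $(1,u)$ are right and left null vectors. For small $y$, Gershgorin's Theorem shows that $0$ is simple and that the other $N-1$ eigenvalues have negative real part.

The entry $v_j$ is a power series in $y$ whose terms correspond to walks from $j$ to $1$ in the graph of $A$. Take a shortest path $j=j_1\to\dots\to j_m\to1$. Any walk contributing to the monomial $y_{j_1}\cdots y_{j_m}$ is also a shortest path. It must visit these vertices in order of decreasing distance to $1$, so it is the same path. The coefficient of this monomial is therefore non-zero, and $v_j\not\equiv0$. Likewise $u_j\not\equiv0$. A small positive $y$ outside the zero sets of these analytic functions makes $A+\Delta$ regular. ∎

We now ask what is left of convexity for cooperative matrices.

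**Theorem 2.** *Assume that $g:[0,b]\to\mathbb R$ is continuous. Then the following are equivalent:*

1. *$g$ is a uniform limit of functions $f_{A,D}$ with $A$ cooperative, of unrestricted size.*
2. *For all integers $k\ge2$ and all $\tau\in[0,b/k]$,*
$$g(\tau)\le\Big(1-\frac1k\Big)g(0)+\frac1k\,g(k\tau).\tag{3}$$

*In item 1, the matrices $A$ can be taken strictly cooperative and similar to symmetric matrices.*

The proof rests on the next proposition. It produces a bump of any shape, together with the copies at integer multiples that Lemma 1 makes unavoidable. We say that functions converge *in $C^2_{\rm loc}$* if they and their first two derivatives converge uniformly on compact subsets of $(0,\infty)$.

**Proposition 1.** *Assume that $\varphi\ge0$ is smooth, with compact support in $(0,\infty)$. Then some sequence in $\mathcal F$ converges to*
$$\Phi(\tau)=\sum_{k=1}^\infty k\,\varphi(\tau/k),$$
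*both in $C^2_{\rm loc}$ and uniformly on every interval $[0,b]$.*

*Proof.* Let $\mathcal K$ be the closure in $C^2_{\rm loc}$ of $\mathcal F_0=\{f\in\mathcal F: f\ge0,\ f(0)=0\}$. By Lemma 2, $\mathcal K$ is closed under sums and under rescaling of $\tau$. We show in four steps that $\Phi\in\mathcal K$.

- *A life cycle with low fecundity.* Consider a Markov chain $X_t$ that starts in stage $1$, passes through stages $1,\dots,p$ with distinct positive exit rates $\nu_i$, and is then absorbed in state $0$. Let $d(0)=1$ and $d(i)\in[0,1]$, and define
  $$G(\tau)=\int_0^\tau\mathbb E\Big[\prod_{j\ge0}d(X_{\theta+j\tau})\Big]\,d\theta .$$
  We claim that $G$ is analytic on $(0,\infty)$ and that $\gamma G\in\mathcal K$ for every $\gamma>0$.

  Let $Q$ be the generator of the chain, acting on column vectors, so that $Qe_0=0$. Put
  $$A_\epsilon=Q+\epsilon e_1e_0^T,\qquad D=\operatorname{diag}(d(i)),\qquad M_\epsilon=De^{\tau A_\epsilon}.$$
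  The eigenvalues of $M_0$ are $1$ and the numbers $d(i)e^{-\nu_i\tau}<1$. Hence $\ln r(M_\epsilon)$ is jointly analytic in $(\epsilon,\tau,d)$ near every point with $\epsilon=0$ and $\tau>0$, even if some $d(i)$ vanish.

  The eigenvalue $1$ of $M_0$ has right eigenvector $e_0$ and left eigenvector $\ell^T=\lim_ne_0^TM_0^n$, with $\ell^Te_0=1$. By Duhamel's formula and the Markov property,
  $$\frac{\partial}{\partial\epsilon}\ln r(M_\epsilon)\Big|_{\epsilon=0}=\int_0^\tau\ell^TDe^{\theta Q}e_1\,d\theta=G(\tau).$$
  In particular, $G$ is jointly analytic in $(\tau,d)$.

  Suppose that all $d(i)$ are positive. For small $\epsilon>0$, $A_\epsilon$ is irreducible and, like $Q$, has distinct real eigenvalues. Since $M_\epsilon\ge M_0$, we have $f_{A_\epsilon,D}\in\mathcal F_0$. By Lemma 2, $nf_{A_{\gamma/n},D}\in\mathcal F_0$ for large integers $n$. These functions converge to $\gamma G$ in $C^2_{\rm loc}$. Letting some of the $d(i)$ tend to zero proves the claim.

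- *Mixing time scales.* Define
  $$\mathcal I[G](\tau)=\int_0^\infty\varphi(\xi)\,G(\tau/\xi)\,\frac{d\xi}{\xi}=\int_0^\infty\varphi(\tau/x)\,G(x)\,\frac{dx}{x}.\tag{4}$$
  Riemann sums for the first integral converge in $C^2_{\rm loc}$. Hence $\gamma\mathcal I[G]\in\mathcal K$ for every $\gamma>0$. In the second integral, derivatives in $\tau$ fall only on $\varphi$. Also, when $\tau$ ranges over a compact subset of $(0,\infty)$, only $x$ in a compact subset of $(0,\infty)$ contribute.

- *Making development deterministic.* Fix an integer $n\geq1$, and consider the set of vulnerable ages
  $$K_n=\bigcup_{i=0}^{n-1}\big[i+\tfrac14,\ i+1\big).$$
  Let $G_n(x)$ be the measure of the set of $\theta\in[0,x)$ such that $\theta+jx\notin K_n$ for all $j\ge0$.

  Take a chain with $4nm$ stages and distinct rates in $[4m,4m+1]$. Set $d(i)=0$ if $(i-1)/(4m)\in K_n$, and $d(i)=1$ otherwise. This is Erlang's method of stages. For $1\le l\le4n$, the exit time from stage $lm$ has mean $l/4+O(1/m)$ and variance $O(1/m)$.

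  Fix $x$ and $\theta$ such that no $\theta+jx$ is an endpoint of $K_n$. As $m\to\infty$, the expectation in the definition of $G(x)$ tends to $1$ if all $\theta+jx$ avoid $K_n$, and to $0$ otherwise. Thus $G(x)\to G_n(x)$. Since $0\le G(x)\le x$, dominated convergence in (4) gives $\gamma\mathcal I[G_n]\in\mathcal K$ for every $\gamma>0$.

- *Sharpening the resonance.* Let $x$ range over a fixed compact subinterval of $(0,\infty)$, and let $n$ be large. Write $x=k+y$, with $k$ an integer and $|y|\le\frac12$. For $\theta\in[0,x)$, let $L$ be the largest integer with $\theta+Lx<n$. Then $|L-n/x|\le2$.

  The point $\theta$ is counted in $G_n(x)$ exactly when the fractional parts $\{\theta+jx\}$, $0\le j\le L$, all lie in $[0,\frac14)$. In that case, consecutive fractional parts differ by less than $\frac14$. Their difference is congruent to $y$ modulo $1$, so it equals $y$. The condition is therefore equivalent to
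  $$\{\theta\}\in[0,\tfrac14)\quad\text{and}\quad\{\theta\}+Ly\in[0,\tfrac14).$$

  For large $n$, it follows that $G_n(x)=0$ unless $k\ge1$ and $x=k(1+t/n)$ with $|t|\le1$. For fixed $k$ and $t$ we have $Ly\to t$, uniformly in $\theta$. Consequently
  $$G_n\big(k(1+t/n)\big)\to k\max\{\tfrac14-|t|,\,0\}.$$
  The limit has integral $k/16$, and $n\,dx/x=dt/(1+t/n)$. Substituting in the second integral of (4), and in its first two derivatives, gives $16n\,\mathcal I[G_n]\to\Phi$ in $C^2_{\rm loc}$. Hence $\Phi\in\mathcal K$.

It remains to check uniform convergence near $0$. Choose $a>0$ with $\Phi=0$ on $[0,2a]$. Every $\tau\in(0,a]$ has a multiple $k\tau\in[a,2a]$. For $f\in\mathcal F_0$, Lemma 1 gives $0\le f(\tau)\le f(k\tau)$. Uniform convergence on $[a,2a]$ thus implies uniform convergence on $[0,a]$. ∎

We use Proposition 1 in the following form. Fix $0<z\le b$, a smooth function $h$, and constants $c,q$ with $h(z)>c-qz$. Let $J$ be an open interval around $z$. Take it so short that $h(\tau)>c-q\tau$ on $J$ and the sets $kJ\cap[0,b]$, $k\ge1$, are disjoint. Let $0\le\chi\le1$ be smooth, supported in $J$, and equal to $1$ near $z$. Put
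$$\varphi(\tau)=\chi(\tau)\big(h(\tau)-c+q\tau\big),\qquad H(\tau)=c-q\tau+\Phi(\tau).$$
Then $H$ is a limit of functions in $\mathcal F$, in both senses of Proposition 1. On $[0,b]$ it satisfies
$$\begin{cases}H(\tau)=h(\tau)&\text{near }z,\\ H(\tau)\le c+k\big(h(\tau/k)-c\big)&\text{on }kJ,\ k\ge1,\\ H(\tau)=c-q\tau&\text{outside }\bigcup_kkJ.\end{cases}\tag{5}$$

*Proof of Theorem 2.* Lemma 1, applied to $D/\max_iD_{ii}$, gives (3) for $f_{A,D}$. The inequality passes to limits.

Conversely, assume (3). After subtracting a constant, we may suppose that $g(0)=0$. Fix $\epsilon>0$, and choose $q_0$ such that $H_0(\tau):=-q_0\tau\le g(\tau)+\epsilon$ on $[0,b]$.

For $z\in(0,b]$, construct $H_z$ as in (5), with $c=0$, $h\equiv g(z)$ and a sufficiently large $q\ge q_0$. Take $J$ so short that $kJ$ meets $[0,b]$ only when $kz\le b$, and that $g(kz)\le g(\tau)+\epsilon$ on $kJ\cap[0,b]$. On this set,
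$$H_z(\tau)\le kg(z)\le g(kz)\le g(\tau)+\epsilon.$$
So for every $z\in[0,b]$, we have $H_z\le g+\epsilon$ on $[0,b]$ and $H_z(z)=g(z)$.

By compactness, the maximum of finitely many $H_z$ is within $\epsilon$ of $g$. Approximate each of them by an element of $\mathcal F$, and couple the resulting systems by Lemma 2. The coupled matrix is strictly cooperative and similar to a real diagonal matrix. ∎

**Remark.** Away from $\tau=0$, and with no bound on $D$, no restriction survives. Let $g$ be continuously differentiable on $[a,b]$, with $a>0$. Extend it affinely to $[0,a]$ with $g(0)=C$. For large $C$, the quotient $(g(\tau)-C)/\tau$ is non-decreasing, so (3) holds. Hence every continuous function on $[a,b]$ is a uniform limit of functions $f_{A,D}$ with $A$ cooperative.

## 4 Implications

Theorem 2 of [14] makes the following assumptions:

- $D\le I$, and $D$ has a unique largest diagonal entry;
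- the corresponding diagonal entry of $A$ is negative;
- $A$ is non-singular, unstable and diagonally symmetrizable.

It concludes that $S(A,D)$ is an interval $(0,\tau_s)$ and that the optimal period is unique. The next theorem says exactly which sets of stabilizing periods occur for cooperative systems once the cycle condition is dropped.

**Theorem 3.** *Assume that $S$ is a non-empty proper subset of $(0,\infty)$. Then the following are equivalent:*

1. *$S=S(A,D)$ for some cooperative $A$, of any size, and some $D\le I$.*
2. *$S$ is a finite union of bounded open intervals, and $\tau/k\in S$ for every $\tau>0$ in the closure of $S$ and every integer $k\ge2$.*

*If these hold and $F$ is any non-empty finite subset of $S$, then $A$ and $D$ can be chosen so that, in addition:*

- *the set of optimal periods is exactly $F$;*
- *$A$ is strictly cooperative, non-singular, unstable and similar to a symmetric matrix;*
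- *$D$ has a unique largest diagonal entry, and the corresponding diagonal entry of $A$ is negative.*

*Proof.* Assume item 1. By (1), the set $U=(0,\infty)\setminus S$ is the union of the sets $U_j=\{\tau>0:f_{A_j,D_j}(\tau)\ge0\}$. None of these is all of $(0,\infty)$.

Consider a non-empty $U_j$. Then $D_j\ne I$, since otherwise $f_{A_j,D_j}$ would be linear and $U_j$ would be $(0,\infty)$. By Lemma 1, $f_{A_j,D_j}>0$ on $kU_j$ for all $k\ge2$. Thus $kU$ lies in the interior of $U$, which is the division property in item 2.

It also follows that $U_j$ contains an interval together with all its multiples, and hence a half-line. The set $U_j$ cannot accumulate at $0$, since it would then be dense as well as closed in $(0,\infty)$. Its boundary therefore lies in a compact subset of $(0,\infty)$. This boundary consists of zeros of a non-zero analytic function, so it is finite. Item 2 follows.

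Now assume item 2, and fix $F$. Let $\bar S$ be the closure of $S$ in $[0,\infty)$. By item 2, $S$ contains an interval $(0,a)$. Let $\partial S$ be the finite set of positive boundary points of $S$. Put $Z=\partial S\cup F$, and fix $b>\sup S$. Call a function $f$ *correct at $\tau$* if
$$\begin{cases}f(\tau)=-1&\text{when }\tau\in F,\\ -1<f(\tau)<0&\text{when }\tau\in(S\cup\{0\})\setminus F,\\ f(\tau)=0&\text{when }\tau\in\partial S,\\ f(\tau)>0&\text{when }\tau\notin\bar S.\end{cases}$$
We construct a pair $(A,D)$ for which $f_{A,D}$ is correct everywhere.

- *Local profiles.* For $z\in(0,b]$, define
  $$h_z(\tau)=\begin{cases}-1+(\tau-z)^2&\text{if }z\in F,\\ -3/4&\text{if }z\in S\setminus F,\\ \tau-z&\text{if }z\in\partial S\text{ and }S\text{ adjoins }z\text{ only on the left},\\ z-\tau&\text{if }z\in\partial S\text{ and }S\text{ adjoins }z\text{ only on the right},\\ -(\tau-z)^2&\text{if }z\in\partial S\text{ and }S\text{ adjoins }z\text{ on both sides},\\ 1&\text{if }z\notin\bar S.\end{cases}$$
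  Each $h_z$ is correct near $z$. Construct $H_z$ as in (5), with $h=h_z$ and $c=-\frac14$. Take $q$ so large that also $c-q\tau<-1$ on $F$. We claim that if $J$ is short enough, then
  $$H_z<0\ \text{ on }\bar S\setminus\{z\},\qquad H_z<-1\ \text{ on }F\setminus\{z\}.\tag{6}$$

  Outside $\bigcup_kkJ$, this follows from the choice of $c$ and $q$. On $J$, it follows from $H_z\le h_z$ and $J\cap F\subset\{z\}$. Now let $k\ge2$. If $z\notin S$, then $kz\notin\bar S$ by item 2. Since $\bar S$ is compact, all these $kJ$ miss $\bar S$ when $J$ is short. If $z\in S$, then $h_z\le-\frac34$ on $J$, and (5) gives $H_z\le-\frac14-\frac k2<-1$ on $kJ\cap[0,b]$. This proves (6).

- *Realizing each profile.* Approximate $H_z$ by $f_z\in\mathcal F$. Add a small affine function so that $f_z$ and $h_z$ have the same value and derivative at $z$. For $z\in Z$, one of $h_z'(z)$ and $h_z''(z)$ is non-zero. So by Taylor's Theorem, all sufficiently good approximations are correct on a fixed neighborhood of $z$. For $z\notin Z$, the same follows from uniform convergence. Away from this neighborhood, (6) consists of strict inequalities on compact sets. We can therefore arrange that $f_z$ is correct near $z$, satisfies (6), and has $f_z(0)<-\frac18$.

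  We can also make the matrix $A_z$ that realizes $f_z$ non-singular. For $z\notin Z$, add a small multiple of $I$. For $z\in Z$, replace $A_z$ by $tA_z+\beta(t)I$, where
  $$\beta(t)=f_z'(z)-tf_z'(tz),$$
  and rescale $D_z$ to restore the value at $z$. The derivative at $z$ is unchanged. We have $\beta(1)=0$, while $\beta'(1)=-f_z'(z)-zf_z''(z)$ is close to $-h_z'(z)-zh_z''(z)\ne0$. So any $t\ne1$ close enough to $1$ gives a non-singular matrix and keeps the other properties.

- *Taking the maximum.* We add two $1\times1$ systems. The first gives $f_0(\tau)=-\frac18-q_0\tau$, with $q_0>0$ so large that $f_0<-1$ on $F$. It is correct near $0$. The second gives an increasing affine function $f_\infty$ with $f_\infty<-1$ on $\bar S$ and $f_\infty(b)>0$.

  By compactness, there is a finite set of indices $z$ such that at each point of $[0,b]$ at least one $f_z$ is correct. Enlarge this set to include $Z\cup\{0,\infty\}$, and let $f$ be the maximum of these $f_z$. By (6), $f$ is correct on all of $[0,b]$. Near each $z\in Z$, the function $f_z$ is strictly larger than all the others.

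- *Coupling without moving the endpoints or the minimizers.* For $z\in Z$, replace $(A_z,D_z)$ by $(A_z+\beta_zI,e^{\alpha_z}D_z)$. Then couple all the blocks as in Lemma 2, with parameter $\eta$. Call the resulting pair $(A,D)$.

  When all parameters vanish and $\tau\in Z$, the spectral radius is a simple and strictly dominant eigenvalue. Hence $f_{A,D}$ is analytic in $\tau$ and the parameters near these points. Consider the equations
  $$f_{A,D}(z)=h_z(z),\qquad f_{A,D}'(z)=h_z'(z),\qquad z\in Z.$$
  They hold when all parameters vanish. There, their Jacobian with respect to $(\alpha_z,\beta_z)_{z\in Z}$ is block diagonal, with invertible blocks $\begin{pmatrix}1&z\\0&1\end{pmatrix}$. By the Implicit Function Theorem, they have solutions $\alpha_z(\eta),\beta_z(\eta)$ that tend to zero with $\eta$.

  With this choice, $f_{A,D}\to f$ uniformly on $[0,b]$ as $\eta\to0$, and the first two derivatives converge near $Z$. For small $\eta>0$, Taylor's Theorem shows that $f_{A,D}$ is correct on a fixed neighborhood of $Z$. On the rest of $[0,b]$, $f$ is bounded away from $0$ and $-1$, so $f_{A,D}$ is correct there too. For $\tau\ge b$, Lemma 2 gives $f_{A,D}\ge f_\infty>0$.

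Thus $S(A,D)=S$, and the set of optimal periods is $F$. By Lemma 2, $A$ is strictly cooperative and similar to a symmetric matrix. For small $\eta$, it is non-singular because its blocks are, and unstable because the block for $f_\infty$ is. Finally, the unique largest entry of $D$ is $e^{-1/8}$, from the block for $f_0$. The corresponding entry of $A$ is $-q_0+\eta<0$. ∎

**Remark.** For $b>3$, the set $(0,2)\cup(3,b)$ is the set of stabilizing periods of a cooperative system with $D\le I$ if and only if $b<4$. In general, if a period works, then so does treating twice or three times as often. Treating 10% more often may fail.

## 5 Examples

Neither example below needs the general construction. In both, individuals move in one direction around a life cycle, and the first stage is protected from treatment: $D=\operatorname{diag}(1,d,\dots,d)$. As $d\to0$, $r(De^{\tau A})$ tends to $(e^{\tau A})_{11}$.

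### 5.1 Three stages: loss of convexity with real eigenvalues

Let
$$A=\begin{pmatrix}-9&0&2\\9&-2&0\\0&2&-2\end{pmatrix}.$$
This matrix is irreducible and cooperative, with eigenvalues $0,-5,-8$. The $(1,1)$ entry of its resolvent is $(\lambda+2)^2/\big(\lambda(\lambda+5)(\lambda+8)\big)$, so
$$(e^{\tau A})_{11}=\tfrac1{10}-\tfrac35e^{-5\tau}+\tfrac32e^{-8\tau}.$$
This function is strictly concave for $\tau>\frac13\ln\frac{32}5$. Hence $\tau\to r(De^{\tau A})$ is not convex when $d$ is small. Unlike the rotation example in [14], this one is cooperative and has real spectrum. Its size is minimal, because a cooperative $2\times2$ matrix is either triangular or diagonally symmetrizable.

### 5.2 Twenty-four stages: more frequent treatment fails

Let $P$ be the cyclic permutation matrix of order $24$, and let $A=P-0.89I$. Then
$$(e^{\tau A})_{11}=e^{-0.89\tau}\sum_{m\ge0}\frac{\tau^{24m}}{(24m)!}.$$
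This is approximately $1.24$ at $\tau=25$ and $0.86$ at $\tau=35$. For small $d$, treatment every $35$ time units eliminates the population, while treatment every $25$ time units does not. At the shorter period, many descendants of the survivors are back in the protected stage when the next treatment arrives.

## 6 Discussion

Our results mark the limits of the theory in [14] in two ways:

- Among conditions on the off-diagonal entries of $A$, diagonal symmetrizability can be relaxed only to its blockwise version.
- For cooperative systems of arbitrary size with $D\le I$, the division property in Theorem 3 is the only constraint on where the finitely many intervals of stabilizing periods lie. Requiring a real spectrum and positive off-diagonal entries adds no further constraint.

Two questions remain. First, Theorem 1 characterizes convexity of the spectral radius itself only when $s(A)=0$. We do not classify the individual matrices with $s(A)\neq0$ that give a convex map for every $D$. Second, our constructions give no useful bound on the number of classes. We do not know the least $N$ for which the stabilizing periods of a cooperative system with $D\le I$ can fail to form an interval, or how the number of intervals can grow with $N$.

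## Appendix

The following lemma is a form of a theorem of DePrima and Richard [8] and of Johnson [12]. We include a proof to keep the paper self-contained. The perturbation theory for simple eigenvalues used above can be found in [13, Chapter II].

**Lemma 3.** *Let $C$ be an invertible linear map on a Euclidean space. Assume that $\langle x,C^nx\rangle\ge0$ for all $x$ and all integers $n\ge2$. Then $C$ is symmetric.*

*Proof.* Let $|\mu|e^{i\theta}$ be an eigenvalue. Applying the assumption to the real and imaginary parts of an eigenvector gives $\cos n\theta\ge0$, and so $\cos^2n\theta\le\cos n\theta$, for all $n\ge2$. If $e^{i\theta}\ne1$, the averages of $\cos n\theta$ tend to $0$, while those of $\cos^2n\theta$ tend to $\frac12$ or $1$. This is impossible, so all eigenvalues are positive.

Let $c>0$ not be an eigenvalue. The assumption gives $\|(I+(C/c)^n)^{-1}\|\le1$. As $n\to\infty$, these inverses converge to the spectral projection for the eigenvalues below $c$. A projection of norm at most one is orthogonal. Hence the generalized eigenspaces of $C$ are mutually orthogonal.

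On one of these spaces, write $C=\mu(I+E)$ with $E$ nilpotent. Suppose that $E^j\ne0=E^{j+1}$ for some $j\ge1$. Then $\mu^{-n}\binom nj^{-1}C^n\to E^j$, so the symmetric part of $E^j$ is positive semi-definite. Its trace is zero, so it vanishes. Thus $E^j$ is skew-symmetric and nilpotent, hence zero, which is a contradiction. Therefore $E=0$, and $C$ is symmetric. ∎
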